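# How many rounds of cuts does a decomposed outer approximation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral branch-and-cut solvers split a convex relaxation into primitive functions of few variables and refine all of them at once, in rounds of tangent cuts. We ask how many rounds are needed to reduce the gap to $\epsilon$ when the cuts are placed as well as possible.

We consider $m$ Lipschitz convex primitives, each defined on a box of fixed dimension $d$ and accessed through values and subgradients. They are coupled by a known polytope and a known convex polyhedral outer function that is non-decreasing and Lipschitz in the maximum norm. With one cut per primitive in each round, $O(\log^2(1/\epsilon))$ rounds suffice for $d=1$, whatever the number of primitives and the polytope. For $d\ge2$, the worst-case number of rounds is $\epsilon^{-(d-1)/(d+1)}$, up to factors polylogarithmic in $m/\epsilon$, once $m$ exceeds a constant times $\epsilon^{-3}$. The lower bound holds even for randomized methods that only estimate the optimal value. We also determine the trade-off between rounds and cuts per round. For separable objectives, we show that polynomial growth begins at $d=3$ instead of $d=2$.

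**Key words.** Outer approximation – Factorable programming – Cutting planes – Oracle complexity – Entropic barrier

## 1. Introduction

Tawarmalani and Sahinidis [20] showed that linearizing the constituents of a composite convex function can be far more effective than linearizing the function itself. The device is now standard in mixed-integer convex programming [11, 15]. In their computations, a round adds one violated cut for each nonlinear term of the decomposition. They also observe that passing from univariate to multivariate terms raises substantial algorithmic difficulties. It is natural to ask whether the number of rounds must grow with the size of the model, and whether multivariate terms are inherently more costly.

Earlier work gives two kinds of bounds. The first ignores the optimization problem and approximates each primitive everywhere. This takes on the order of $\epsilon^{-d/2}$ cuts for a function of $d$ variables [9, 10, 19]. The second kind is logarithmic in $1/\epsilon$ but grows with the model. Classical cutting plane methods need a number of steps proportional to the total dimension [16]. For separable objectives, Hochbaum and Shanthikumar [12] solve logarithmically many linear programs, using grids whose size grows with the number of variables and the subdeterminants of the constraint matrix.

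The closest result to ours is due to Dong, Jiang, Lee, Padmanabhan and Ye [8], who minimize a sum of $m$ functions of $d$ variables with $O(md\log(md/\epsilon))$ subgradient evaluations in total. Their evaluations are sequential, so the resulting bound on rounds is still at least linear in $m$. Lower bounds for parallel convex optimization, such as [5, 7], hide information in a function of many variables. They do not apply when each primitive can be examined separately.

In this paper, we determine the number of rounds up to logarithmic factors. Suppose that a round may contain $b$ cuts per primitive, and let

$$\rho=\left(b^2\epsilon^{d-1}\right)^{-1/(d+1)}.$$

In the model of Section 2, $1+\rho$ rounds suffice, up to factors polylogarithmic in $m/\epsilon$. A constant fraction of this number is necessary when $m$ exceeds a constant times $b^2\epsilon^{-3}$. For $b=1$, the count is polylogarithmic for univariate primitives and about $\epsilon^{-1/3}$ for bivariate ones. The exponent stays below one for every $d$.

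In Section 3, we show that a primitive needs to be approximated only on logarithmically many parallel slices. This saves one dimension and handles the univariate case. In Section 4, we give a rule for placing cuts under which no single primitive is violated often, and derive the general upper bound. Section 5 contains the matching lower bound. Separable objectives are treated in Section 6.

## 2. Rounds of cuts for composite functions

Fix $d\ge1$ and let $D=[-1,1]^d$. A *primitive* is a convex function $f_i:D\to\mathbb R$ together with a routine that, given $z\in D$, returns $f_i(z)$ and a subgradient $s$ of Euclidean norm at most one. The affine function $f_i(z)+\langle s,\cdot-z\rangle$ is the *cut* at $z$. We write $\underline f_i$ for the maximum of the cuts generated so far, regarded as a function on $\mathbb R^d$. Both $f_i$ and $\underline f_i$ are 1-Lipschitz.

Let $X$ be a nonempty polytope of points $x=(x_0,x_1,\dots,x_m)$, where $x_i\in D$ for $i\ge1$ and $x_0$ has arbitrary dimension. We consider the problem

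$$\min_{x\in X}\ h(x),\qquad h(x)=g\big(f_1(x_1),\dots,f_m(x_m),x\big).$$

Here $g$ is a maximum of finitely many affine functions and satisfies

$$g(\phi,x)\le g(\phi',x)+\max\Big\{0,\ \max_i(\phi_i-\phi_i')\Big\}.\tag{1}$$

That is, $g$ is non-decreasing in $\phi$ and 1-Lipschitz in $\phi$ for the maximum norm. Variables shared by several primitives are expressed by equations in $X$.

Replacing each $f_i$ by $\underline f_i$ gives a linear program, which we call the *relaxation*. Its optimal value is denoted by $\mathrm{LB}$. The *gap* of an incumbent $c\in X$ is $h(c)-\mathrm{LB}$.

A method knows $g$ and $X$, and learns about the primitives only through cuts. In a *round*, it selects up to $b$ points of $D$ for each primitive and then receives all the corresponding cuts. The points need not come from a point of $X$, and computation between rounds is unrestricted. For $b=1$, the relaxation after $r$ rounds is the two-step outer approximation $S_2(h)$ of [20] at $r$ linearization points, with $g$ retained exactly.

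Let $R_d(m,b,\epsilon)$ be the least positive number of rounds within which a deterministic method reaches a gap of at most $\epsilon$ on every instance. Throughout, $0<\epsilon\le1$ and $L=\log(4/\epsilon)$. Implied constants depend only on $d$.

*Remark 1.* The model includes recursive decompositions of any depth, provided that the primitives have bounded domains and slopes. After scaling, such a decomposition leads to a program

$$\min\{\langle a,x\rangle\mid x\in X,\ f_i(x_i)\le y_i,\ i=1,\dots,m\},$$

where the $y_i$ are coordinates of $x_0$ and the equations of $X$ feed them into other primitives. Suppose that the nonlinear constraints have Lagrange multipliers whose sum is at most $\mu>0$. Then $g=\langle a,x\rangle/\mu+\max\{0,\max_i(\phi_i-y_i)\}$ is an exact penalty function satisfying (1). When the gap is at most $\epsilon$, imposing the cuts as constraints gives a bound within $\mu\epsilon$ of the value of the program.

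All our methods begin by cutting each primitive at the origin and taking an optimal solution of the relaxation as the incumbent. Since $f_i-\underline f_i\le2\sqrt d$ on $D$, the initial gap is at most $2\sqrt d$. After translating $f_i$ and $g$, we may assume that $f_i(0)=0$. Then $|\underline f_i|\le\sqrt d$ on $D$ at all later times.

## 3. Outer approximation along slices

Given $c\in D$ and an integer $J\ge0$, the *slices about $c$* are the nonempty sets among

$$\{z\in D\mid z^{(1)}=c^{(1)}+t\},\qquad t\in\{0,\pm1,\pm2^{-1},\dots,\pm2^{-J}\},$$

where $z^{(1)}$ is the first coordinate of $z$. There are at most $2J+3$ slices.

**Proposition 1.** *Let $f$ and $\psi$ be convex on $D$. Suppose that $f-\psi$ is $\Gamma$-Lipschitz and that $f\le\psi+\eta$ on every slice about $c$. Then, for all $z\in D$,*

$$f\Big(\frac{c+z}2\Big)\le\frac{\psi(c)+\psi(z)}2+\eta+\Gamma\,2^{-J-1}.$$

*Proof.* If $|z^{(1)}-c^{(1)}|<2^{-J}$, the midpoint is within $2^{-J-1}$ of the slice through $c$. Hence $f\le\psi+\eta+\Gamma2^{-J-1}$ at the midpoint, and the claim follows from the convexity of $\psi$.

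Otherwise, some point $y=c+\kappa(z-c)$ with $\kappa\in[1/2,1]$ lies on a slice. Since $c$ also lies on a slice,

$$f\Big(\frac{c+z}2\Big)\le\Big(1-\frac1{2\kappa}\Big)f(c)+\frac{f(y)}{2\kappa}\le\Big(1-\frac1{2\kappa}\Big)\psi(c)+\frac{\psi(y)}{2\kappa}+\eta .$$

It remains to substitute $\psi(y)\le(1-\kappa)\psi(c)+\kappa\psi(z)$. □

*Remark 2.* The function $\psi$ can be a poor approximation away from the slices. Take $f(z)=z^2/2$, $c=0$ and $J\ge1$, and let $\psi$ be the maximum of the cuts at the slices. Then $f(3/4)-\psi(3/4)=1/32$ for every $J$, whereas the error term in Proposition 1 tends to zero.

When $d=1$, slices are points, and one cut makes the approximation exact on each of them.

**Theorem 1.** *Let $d=1$ and $J=\lceil\log_2(4/\epsilon)\rceil$. Repeat the following $J$ times: cut each $f_i$ at the slices about $c_i$, find an optimal solution $\hat x$ of the relaxation, and replace the incumbent $c$ by $(c+\hat x)/2$. The final gap is at most $\epsilon$. In particular,*

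$$R_1(m,b,\epsilon)\le1+J\left\lceil\frac{2J+3}{b}\right\rceil .$$

*Proof.* Apply Proposition 1 with $\psi=\underline f_i$, $\eta=0$ and $\Gamma=2$. By (1) and the convexity of $g$,

$$h\Big(\frac{c+\hat x}2\Big)\le\frac{h(c)+\mathrm{LB}}2+2^{-J},$$

where $\mathrm{LB}$ is the new bound. Since $\mathrm{LB}$ never decreases, a gap $\Delta$ becomes at most $\Delta/2+2^{-J}$. The initial gap is at most 2, so the final gap is at most $4\cdot2^{-J}$. □

This method solves only $J+1$ linear programs, and the bound does not involve $m$ or the constraint matrix. For $b=1$, $\Omega(\log(1/\epsilon))$ rounds are needed even for a single univariate function [16]. The midpoint step is related to in-out separation [2], and the contraction argument resembles iterative refinement for $\ell_p$ regression [1].

For $d\ge2$, we approximate the slices by a version of Dudley's construction [9] that uses only cuts.

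**Proposition 2.** *Let $d\ge2$, $c\in X$ and $0<\eta\le1$. In $O\big((1+\eta^{-(d-1)/2}/b)\log^2(4/\eta)\big)$ rounds, one can evaluate $h(c)$ and ensure that*

$$f_i\Big(\frac{c_i+z}2\Big)\le\frac{f_i(c_i)+\underline f_i(z)}2+\eta\qquad\text{for all } i \text{ and all } z\in D.\tag{2}$$

*Proof.* Cut each $f_i$ at $c_i$ and let $J=\lceil\log_2(2/\eta)\rceil$. By Proposition 1, it suffices to obtain $f_i-\underline f_i\le\eta/2$ on each slice about $c_i$. Identify a slice with $[-1,1]^k$, where $k=d-1$, and let $u$ and $\underline u$ be the restrictions of $f_i$ and $\underline f_i$.

Choose a net of $O(\eta^{-k/2})$ points such that every point of $[-2,2]^k$ is within $\sqrt{\eta/2}$ of the net. For each net point $w$, put $q_w(z)=\frac12\|z-w\|^2$ and apply the center of gravity method to $u+q_w$, keeping all the cuts.

For a convex function whose values vary by at most $V$, the best of the first $N$ points of this deterministic method is within $V(1-1/e)^{N/k}$ of the minimum [3, Theorem 2.1]. The replies that the method receives are also valid replies for $\underline u+q_w$. Applying the guarantee to the latter function shows that, after $O(\log(4/\eta))$ steps,

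$$\min(u+q_w)\le\min(\underline u+q_w)+\eta/4 .$$

Now let $z$ be a point of the slice and $s$ a subgradient of $u$ at $z$ with $\|s\|\le1$. Take a net point $w$ within $\sqrt{\eta/2}$ of $z+s$. Then

$$\min(u+q_w)\ge\min_{y\in\mathbb R^k}\{u(z)+\langle s,y-z\rangle+q_w(y)\}=u(z)+q_w(z)-\tfrac12\|z+s-w\|^2 .$$

Combining the two inequalities gives $\underline u(z)\ge u(z)-\eta/2$.

Each primitive requires $O(J\eta^{-k/2})$ runs. The runs do not depend on one another, so $b$ of them can proceed at a time. □

## 4. Distributing violations among the primitives

Using (2) as in Theorem 1 would require $\eta$ to be of order $\epsilon$. To permit a larger $\eta$, we average $T$ points of the relaxation, chosen so that each primitive is violated at only a few of them. The error $\eta$ is then incurred in only a small fraction of the terms.

Let $M=1+\sqrt d$, and let $\nu$ be the uniform probability measure on $Z=[-M,M]^{d+1}$. For a convex body $P\subseteq Z$, define

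$$A_P(\xi)=\log\int_Pe^{\langle\xi,y\rangle}\,d\nu(y),\qquad\Phi_P(p)=\sup_\xi\{\langle\xi,p\rangle-A_P(\xi)\}.$$

Up to an additive constant, $\Phi_P$ is the entropic barrier of $P$ [4]. It is convex and lower-semicontinuous, smooth on the interior of $P$, and infinite elsewhere. For an interior point $p$, the supremum is attained at $\xi=\nabla\Phi_P(p)$, and $p$ is the mean of the distribution on $P$ with density proportional to $e^{\langle\xi,y\rangle}$. From the definition, $\Phi_P\ge0$, and $\Phi_{P'}\ge\Phi_P$ whenever $P'\subseteq P$.

**Lemma 1 (Grünbaum's inequality; Lemma 5.12 in [14]).** *A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$.*

Dong et al. [8] combine entropic barriers of outer approximations with this inequality to bound the total number of cuts. We need a bound for each primitive separately. To obtain it, we increase the weights of violated primitives, in the spirit of Clarkson [6].

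**Proposition 3.** *Let $C\subset(\mathbb R^{d+1})^m$ be compact and convex, and let $P_i^1\supseteq\dots\supseteq P_i^T$ be convex bodies in $Z$. Suppose that $u\in C$ and $H\ge1$ satisfy $\Phi_{P_i^T}(u_i)\le H$ for all $i$. Starting from $\lambda_i^1=1$, let*

$$p^t\in\operatorname*{argmin}_{p\in C}\ \sum_{i=1}^m\lambda_i^t\,\Phi_{P_i^t}(p_i).\tag{3}$$

*For $t<T$, let $V_t=\{i\mid p_i^t\notin P_i^{t+1}\}$. Set $\lambda_i^{t+1}=(1+\frac1{5H})\lambda_i^t$ for $i\in V_t$, and $\lambda_i^{t+1}=\lambda_i^t$ otherwise. Then each $i$ belongs to at most $10H\log(2m)$ of the sets $V_t$.*

*Proof.* Let $\Psi_t$ be the minimum in (3), which is finite because $u\in C$, and let $\Lambda_t=\sum_i\lambda_i^t$. Fix $t<T$ and put $\xi_i=\nabla\Phi_{P_i^t}(p_i^t)$.

If $i\in V_t$, some closed halfspace contains $p_i^t$ and misses $P_i^{t+1}$. By Lemma 1,

$$A_{P_i^{t+1}}(\xi_i)\le A_{P_i^t}(\xi_i)+\log(1-1/e)\le A_{P_i^t}(\xi_i)-\tfrac25 .$$

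For the other indices, $A_{P_i^{t+1}}(\xi_i)\le A_{P_i^t}(\xi_i)$. Using $\xi_i$ in the supremum that defines the barrier, we get

$$\Phi_{P_i^{t+1}}(p_i^{t+1})\ge\Phi_{P_i^t}(p_i^t)+\langle\xi_i,p_i^{t+1}-p_i^t\rangle+\tfrac25\,\mathbf 1_{i\in V_t}.$$

Multiply by $\lambda_i^t$ and sum over $i$. The sum of the linear terms is nonnegative by the optimality of $p^t$. Since barriers are nonnegative and weights do not decrease,

$$\Psi_{t+1}\ge\Psi_t+\frac25\sum_{i\in V_t}\lambda_i^t=\Psi_t+2H(\Lambda_{t+1}-\Lambda_t).$$

Thus $\Psi_T\ge2H(\Lambda_T-m)$. Evaluating (3) at $u$ gives $\Psi_T\le H\Lambda_T$, so $\Lambda_T\le2m$. If $i$ belongs to $k$ of the sets, then $(1+\frac1{5H})^k\le2m$. The claim follows from $\log(1+\frac1{5H})\ge\frac1{10H}$. □

**Theorem 2.** *For $d\ge2$, $R_d(m,b,\epsilon)=O\big((1+\rho)\,L^2\log(4m/\epsilon)\big)$.*

*Proof.* Set

$$H=(d+1)\log\frac{4M^2}\epsilon,\qquad K=\lceil10H\log(2m)\rceil+1,\qquad T=K\lceil\rho\rceil,\qquad\eta=\frac{\epsilon\lceil\rho\rceil}8 .$$

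Since $\rho\le1/\epsilon$, we have $\epsilon/8\le\eta\le1/4$.

The method works in phases. A phase first establishes (2) at the incumbent $c$ and computes the gap $\Delta$. If $\Delta\le\epsilon$, the method stops. Otherwise, as in level methods [13], it fixes the target $\ell=h(c)-\Delta/2$ and the set

$$C=\big\{(x_i,\phi_i)_{i=1}^m\ \big|\ x\in X,\ \phi\in[-M,M]^m,\ g(\phi,x)\le\ell\big\}.$$

It resets the weights to one and performs the following steps for $t=1,\dots,T$.

1. If $\mathrm{LB}\ge\ell-\Delta/4$, end the phase. The gap is then at most $3\Delta/4$.
2. Let $P_i^t$ be the intersection of $Z$ with the epigraph of the current $\underline f_i$. Solve (3) with the weights of Proposition 3, and let $(x^t,\phi^t)$ be a pair that yields $p^t$ in the definition of $C$.
3. Cut each $f_i$ at $x_i^t$.

Whenever Step 2 is reached, take an optimal solution $\hat x$ of the relaxation and let $u_i=(\hat x_i,\underline f_i(\hat x_i)+\epsilon/4)$. By (1) and $\epsilon<\Delta$, we have $u\in C$. The cube with center $u_i$ and half-side $\epsilon/(4M)$ lies in $P_i^t$, because $\underline f_i$ is 1-Lipschitz. This cube has measure $e^{-H}$. Jensen's inequality therefore gives $A_{P_i^t}(\xi)\ge\langle\xi,u_i\rangle-H$ for all $\xi$, so $\Phi_{P_i^t}(u_i)\le H$. In particular, (3) has a finite minimum.

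Suppose that all $T$ iterations are completed. Proposition 3 applies with the point $u$ of the last iteration. If $t<T$ and $\phi_i^t<f_i(x_i^t)$, then Step 3 cuts off $p_i^t$. Hence, for each $i$, the inequality $\phi_i^t\ge f_i(x_i^t)$ fails for at most $K$ values of $t$.

When that inequality holds, convexity gives

$$f_i\Big(\frac{c_i+x_i^t}2\Big)\le\frac{f_i(c_i)+\phi_i^t}2 .$$

When it fails, the same bound holds with an additional $\eta$, by (2) and $p_i^t\in P_i^t$. Take $c^+=\frac1T\sum_t(c+x^t)/2$ as the new incumbent. Averaging over $t$, and then using (1) and the convexity of $g$, we obtain

$$h(c^+)\le\frac{h(c)+\ell}2+\frac{K\eta}T=h(c)-\frac\Delta4+\frac\epsilon8\le h(c)-\frac\Delta8 .$$

Every phase thus reduces the gap to at most $7\Delta/8$, and there are $O(L)$ phases. The definition of $\rho$ gives $(\epsilon\rho)^{-(d-1)/2}/b=\rho$. By Proposition 2, a phase therefore takes $O((1+\rho)L^2)+T$ rounds, where $T=O((1+\rho)L\log(2m))$. □

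## 5. A matching lower bound

**Theorem 3.** *For every $d\ge2$, there are constants $\gamma_d,C_d>0$ with the following property. Let $m\ge C_db^2\epsilon^{-3}$ and let $r$ be an integer with $1\le r\le\gamma_d\rho$. Take $x_0=(y_1,\dots,y_m)$ and $g(\phi,x)=\max_i(\phi_i-y_i)$. Then there is a polytope $X$ such that every randomized method using $r$ rounds fails, for some choice of primitives and with probability greater than $1/3$, to estimate $\min_Xh$ within $\epsilon$.*

The primitives will be arranged in levels. Each primitive stores many bits, and a cut reveals only one. The relevant bits of one level jointly determine which bits of the next level are relevant. The difficulty is to enforce this dependence in a convex program without losing a constant factor of accuracy at each level. We do so by placing the relevant primitives on a line of a finite plane, so that two different choices share at most one primitive.

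### 5.1. Two combinatorial lemmas

The first lemma is a standard coset construction (cf. [18]). The second is a pointer chasing bound for batched queries (cf. [17] for the communication setting). We prove both in the form that we need.

**Lemma 2.** *Let $q\ge100$ and $|\Sigma|\le q^2$. There are nonempty sets $W(\sigma)\subset\{0,1\}^q$, $\sigma\in\Sigma$, such that words from different sets differ in more than $q/20$ positions, and a uniformly random word of any one set is uniformly distributed on any set of at most $q/20$ positions.*

*Proof.* A Hamming ball of radius $q/20$ has at most $2^{0.3q}$ elements, since the binary entropy of $1/20$ is below $0.3$. Take a binary linear code that is maximal among those with minimum distance greater than $q/20$. The balls about its words cover $\{0,1\}^q$, so it has at least $2^{0.7q}$ words. Its dual code $W$ has at most $2^{0.3q}$ words and is uniform on any set of at most $q/20$ positions.

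Choose cosets of $W$ one at a time, each through a word at distance greater than $q/20$ from the previous cosets. This is possible because $q^22^{0.6q}<2^q$. □

**Lemma 3.** *Let $\pi_1,\dots,\pi_T$ be independent uniform permutations of a finite set $\Sigma$. Fix $\sigma_1\in\Sigma$ and a subset $\Sigma_0$ containing half of $\Sigma$. Suppose that an algorithm requests values of the permutations in at most $T/10$ batches, and requests at most $|\Sigma|/100$ values of each permutation in total. Then it decides whether $\pi_T\cdots\pi_1(\sigma_1)\in\Sigma_0$ correctly with probability less than $2/3$.*

*Proof.* We may assume that the algorithm is deterministic. Regard a revealed value as an arc from $(t,\sigma)$ to $(t+1,\pi_t(\sigma))$. Given the revealed arcs, the permutations are independent and uniform among their completions. Call the last node of the revealed path from $(1,\sigma_1)$ the *front*.

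If batch $k$ does not request the arc leaving the front, the front does not move, and we put $B_k=\emptyset$. Otherwise, reveal that arc last. Just before it is revealed, let $\tau_k$ be the level of the front. The head of the arc is uniform among the nodes of level $\tau_k+1$ with no revealed entering arc, and there are at least $0.99|\Sigma|$ such nodes. Let $B_k$ be the set of arcs on the maximal revealed paths that start at these nodes. The paths are disjoint, so the conditional expected advance of the front is at most $1+|B_k|/(0.99|\Sigma|)$.

The sets $B_k$ are pairwise disjoint. Indeed, an arc of $B_k$ can be traced backwards along revealed arcs to level $\tau_k+1$. For an arc of a later set $B_{k'}$, the backward trace at that later time stops at level $\tau_{k'}+1>\tau_k+1$. Hence $\sum_k|B_k|\le T|\Sigma|/100$, and the total expected advance is at most $T/10+T/99$. By Markov's inequality, the front reaches level $T+1$ with probability at most $1/10+1/99$.

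If the front stops at a level $\tau\le T$, disclose all permutations except $\pi_\tau$. The value $\pi_T\cdots\pi_1(\sigma_1)$ is still uniform on a set of at least $0.99|\Sigma|$ elements. The answer is then correct with probability at most $50/99$. Finally, $1/10+51/99<2/3$. □

### 5.2. Proof of Theorem 3

*Parameters.* Let $T=10r$ and $Q=2000br$. For a suitable constant $\alpha_d\in(0,1]$ and $\theta=\alpha_dQ^{-1/(d-1)}$, the unit sphere of $\mathbb R^d$ contains points $v_{1,0},\dots,v_{Q,0}$ at mutual distances at least $5\theta$. Choose a unit vector $v_{j,1}$ at distance exactly $\theta$ from $v_{j,0}$, and put $\delta=\theta^2/2$. Then $\langle v_{j,0},v_{j,1}\rangle=1-\delta$, and vectors with different first indices are at least $3\theta$ apart.

The ratio $\delta/T$ equals a constant times $b^{-2/(d-1)}r^{-(d+1)/(d-1)}$. For a sufficiently small $\gamma_d\le1$, the assumption $r\le\gamma_d\rho$ therefore gives

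$$\delta/T>80\epsilon.\tag{4}$$

Choose a prime $q$ between $2000b/\epsilon$ and $4000b/\epsilon$. Since $r\le1/\epsilon$, we have $q\ge Q$. By (4), we also have $q\ge80T/\delta$.

We use $Tq^2=O(b^2\epsilon^{-3})$ primitives, indexed by a level $t\in\{1,\dots,T\}$ and a point $p\in\mathbb F_q^2$. Any further primitives, and their variables $x_i$ and $y_i$, are set to zero.

*The primitives.* For $\beta\in\{0,1\}^Q$, let

$$f_\beta(z)=\max\Big\{(1-\delta)\|z\|,\ \max_j\langle v_{j,1-\beta_j},z\rangle\Big\}.$$

Then $f_\beta(0)=0$ and $f_\beta(v_{j,\beta_j})=1-\delta$ for every $j$.

For $z\ne0$ and a unit vector $v$, the inequality $\langle v,z\rangle\ge(1-\delta)\|z\|$ means that $v$ is within $\theta$ of $z/\|z\|$. It can thus hold for the vectors of at most one pair $v_{j,0},v_{j,1}$, and the index $j$ depends only on $z$. The routine returns the subgradient $v_{j,1-\beta_j}$ if the corresponding term exceeds $(1-\delta)\|z\|$, and $(1-\delta)z/\|z\|$ otherwise. At the origin, it returns zero. Consequently, a cut can be computed by reading one bit of $\beta$, whose position is determined by $z$.

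Let $\Sigma$ be the set of the $qQ$ lines of $\mathbb F_q^2$ with slopes $1,\dots,Q$. Fix $\sigma_1\in\Sigma$, a half $\Sigma_0$ of $\Sigma$, and the sets $W(\sigma)$ of Lemma 2. At level $t$, the *word on a line* $\sigma$ of slope $j$ consists of the $j$th bits of the $q$ primitives $(t,p)$ with $p\in\sigma$, in a fixed order. Every bit belongs to exactly one such word.

Draw independent uniform permutations $\pi_1,\dots,\pi_T$ of $\Sigma$. Then, independently for all $t$ and $\sigma$, draw the word on $\sigma$ at level $t$ uniformly from $W(\pi_t(\sigma))$. This defines the random primitives $f_{t,p}$.

*The polytope.* A *scenario* consists of lines $\sigma_1,\dots,\sigma_{T+1}$, beginning with the fixed line $\sigma_1$, and words $w_t\in W(\sigma_{t+1})$ indexed by the points of $\sigma_t$. Writing $j_t$ for the slope of $\sigma_t$, associate with the scenario the point

$$(x_{t,p},y_{t,p})=\begin{cases}(v_{j_t,w_t(p)},\,1-\delta)&\text{if }p\in\sigma_t,\\(0,0)&\text{otherwise.}\end{cases}$$

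Let $X$ be the convex hull of the points of all scenarios whose last line lies in $\Sigma_0$. This polytope does not depend on the random choices.

*The optimal value.* From now on, $(\sigma_t,w_t)$ denotes the *true scenario*, in which $\sigma_{t+1}=\pi_t(\sigma_t)$ and $w_t$ is the word on $\sigma_t$ at level $t$. If $\sigma_{T+1}\in\Sigma_0$, its point lies in $X$ and satisfies $f_{t,p}(x_{t,p})=y_{t,p}$ for all $(t,p)$. In that case $\min_Xh\le0$.

Suppose instead that $\sigma_{T+1}\notin\Sigma_0$, and consider the linear function

$$E(x)=\sum_{t=1}^T\sum_{p\in\sigma_t}\big(\langle v_{j_t,1-w_t(p)},x_{t,p}\rangle-y_{t,p}\big).$$

Each of its $Tq$ terms is at most $f_{t,p}(x_{t,p})-y_{t,p}$, so $E\le Tq\,h$. At the point of a scenario $(\sigma_t',w_t')$ that ends in $\Sigma_0$, level $t$ contributes to $E$ as follows.

- If $\sigma_t'=\sigma_t$, it contributes $\delta$ times the Hamming distance between $w_t$ and $w_t'$.
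- If $\sigma_t'\ne\sigma_t$, the two lines share at most one point, so it contributes at least $-2$.

The two sequences of lines begin alike and end differently. Hence there is a $t$ with $\sigma_t'=\sigma_t$ and $\sigma_{t+1}'\ne\sigma_{t+1}$. By Lemma 2, this level contributes at least $\delta q/20$. By linearity,

$$E(x)\ge\frac{\delta q}{20}-2T\ge\frac{\delta q}{40}\qquad\text{for all }x\in X.\tag{5}$$

Together with (4), this gives $\min_Xh\ge\delta/(40T)>2\epsilon$. An estimate within $\epsilon$ therefore decides whether $\sigma_{T+1}\in\Sigma_0$.

*Reduction to Lemma 3.* Call a line at a given level *open* once more than $q/20$ bits of its word have been read. In $r$ rounds, at most $brq^2$ bits are read at each level. So at most $20brq=|\Sigma|/100$ lines of that level become open.

We simulate the method as follows. New bits on lines that are not open are answered by fair coins. When the requests of a round make a line $\sigma$ at level $t$ open, we request $\pi_t(\sigma)$ and draw the whole word from $W(\pi_t(\sigma))$, conditionally on the bits already supplied. By Lemma 2, the answers have the correct distribution for every value of the permutations.

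The simulation uses $r=T/10$ batches. By Lemma 3, the method succeeds with probability less than $2/3$ on the random primitives, and hence on some fixed choice of them. □

**Corollary 1.** *If $d\ge2$ and $m\ge C_db^2\epsilon^{-3}$, then*

$$\Omega(1+\rho)\le R_d(m,b,\epsilon)\le O\big((1+\rho)\log^3(4m/\epsilon)\big).$$

*Proof.* When the gap is at most $\epsilon$, $\mathrm{LB}$ estimates the optimal value within $\epsilon$. Apply Theorems 2 and 3. □

## 6. Separable objectives

The instance of Section 5 uses a maximum as its outer function. We now restrict the outer function to

$$g(\phi,x)=g_0(x)+\frac1m\sum_{i=1}^m\phi_i,\qquad g_0\text{ linear},\tag{6}$$

while still allowing any polytope $X$. The threshold then moves up by exactly one dimension.

**Theorem 4.** *Consider instances of the form (6), with $b=1$.*

*(a) If $d=2$, then $O(L^4)$ rounds suffice to reach a gap of at most $\epsilon$, for every $m$ and $X$.*

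*(b) If $d\ge3$ and $\epsilon$ is sufficiently small, then for some $m=O(\epsilon^{-3/2})$, estimating the optimal value within $\epsilon$ with probability at least $2/3$ requires $\Omega(\epsilon^{-(d-2)/(2d)})$ rounds in the worst case.*

*Proof.* (a) Let $\eta=\epsilon/24$ and $J=\lceil\log_2(3/\eta)\rceil$. Consider an incumbent $c$ with gap $\Delta$. By linear programming duality, there are convex combinations $a_i$ of the current cuts of $f_i$ such that

$$g_0(x)+\frac1m\sum_ia_i(x_i)\ge\mathrm{LB}\qquad\text{for all }x\in X.\tag{7}$$

Keep the $a_i$ fixed and put $F_i=f_i-a_i$ and $\underline F_i=\underline f_i-a_i$. These functions are 2-Lipschitz, and $0\le\underline F_i\le F_i\le4\sqrt2$ on $D$.

Identify a slice about $c_i$ with $[-1,1]$ and fix a threshold $\alpha>0$. Bisect the slice repeatedly, cutting at each midpoint $z$. Keep the left half if $F_i(z)>\alpha$ and the resulting slope of $F_i$ along the slice is nonnegative. Otherwise keep the right half.

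Let $I$ be the interval of the slice on which the final $\underline F_i$ is at most $\alpha$. If $I$ is nonempty, its right endpoint is always retained. Indeed, in the first case $I$ lies to the left of $z$. In the second case, either $z\in I$ or $I$ lies to the right of $z$. After $O(L)$ steps, this endpoint is within $\eta/4$ of a point where a cut was made, so $F_i\le\alpha+\eta$ there. A symmetric search treats the left endpoint. By convexity, $F_i\le\alpha+\eta$ on $I$.

Do this on every slice for the $O(L)$ thresholds $\alpha=\eta(5/4)^k$, $k\ge0$, up to the first that exceeds $4\sqrt2$. After $O(L^3)$ rounds, $F_i\le\frac54\underline F_i+2\eta$ on all slices. Proposition 1, with $\psi=\frac54\underline F_i$ and $\Gamma=5$, yields

$$f_i\Big(\frac{c_i+z}2\Big)\le\frac{f_i(c_i)+\underline f_i(z)}2+\frac{F_i(c_i)+\underline F_i(z)}8+3\eta .$$

Let $\hat x$ solve the new relaxation. By (7), the averages over $i$ of $F_i(c_i)$ and of $\underline F_i(\hat x_i)$ are each at most $\Delta$. The incumbent $(c+\hat x)/2$ therefore has gap at most $\Delta/2+\Delta/4+3\eta$. After $O(L)$ repetitions, the gap is at most $\epsilon$.

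(b) Use the construction of Section 5.2 in dimension $d-1$, with accuracy $\epsilon'=\sqrt{6000\epsilon}$ and $m=Tq^2$. Keep the polytope, take $g_0=0$, and use the $d$-variate primitives $\max\{0,f_i(z)-y\}/\sqrt2$ with arguments $(x_i,y_i)$. A cut for such a primitive can be computed from a cut for $f_i$.

If $\sigma_{T+1}\in\Sigma_0$, the optimal value is zero. Otherwise, by (4) and (5), it is at least

$$\frac{\delta q}{40\sqrt2\,Tq^2}>\frac{\sqrt2\,\epsilon'}q\ge\frac{\sqrt2\,\epsilon'^2}{4000}>2\epsilon .$$

Distinguishing the two cases takes $\Omega(\epsilon'^{-(d-2)/d})$ rounds. □

## 7. Conclusions

In the model studied here, the size of a problem affects the upper bound on rounds by at most a logarithmic factor. The rate is governed by the number of variables in a primitive. Univariate primitives admit a polylogarithmic count, attained with linear programs alone. For $d\ge2$ and sufficiently many primitives, the sharp exponent is $(d-1)/(d+1)$, compared with $d/2$ for uniform approximation. Allowing $b$ cuts per round saves only a factor of about $b^{2/(d+1)}$. This gives a precise form to the distinction between univariate and multivariate terms drawn in [20].

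The results concern the information carried by cuts. The method of Theorem 2 solves a nonlinear convex program between rounds, and we have not given a compact description of the polytope in Theorem 3. Our upper bounds do not cover the usual rule of cutting at the optimal solution of the relaxation. The exact power of the logarithm for $d=1$, and the exact exponent for separable objectives with $d\ge3$, are not determined here.
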